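# ON THE PRECISION REQUIRED OF A RANDOM SAMPLE SIZE FOR KOLMOGOROV STATISTICS IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sen (1971) showed that, for fixed $p$, the empirical process of $p$-vectors keeps its Gaussian limit at any random sample size $N_\nu$ with $N_\nu/\nu\to1$ in probability. For $p\to\infty$ with $p\le\nu^{1/10}$, we determine up to a factor $p^{o(1)}$ the precision that the Kolmogorov tests require of $N_\nu$. If $N_\nu/\nu-1=o_P(1/(p\log p))$, they keep their asymptotic level for all continuous distributions. On the other hand, we construct continuous distributions, and stopping times with $0\le N_\nu/\nu-1\le p^{-1+o(1)}$, for which they reject a true hypothesis with probability tending to one. In this example, enlarging the sample by a fraction $p^{-1+o(1)}$ makes the standardized one-sided supremum asymptotically independent of all the earlier observations.

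## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent $p$-vectors whose common distribution function $G$ is a copula, that is, has uniform margins on $E^p=[0,1]^p$. Any continuous distribution is reduced to this case by transforming the coordinates. Write $G_n$ for the empirical distribution function, $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$, and

$$W_n(t)=n^{1/2}[G_n(t)-G(t)],\qquad W_n^+=\sup_tW_n(t),\qquad W_n^*=\sup_t|W_n(t)|.\tag{1.1}$$

Let $W$ be the continuous centered Gaussian process with covariance $G(s\wedge t)-G(s)G(t)$, and define $W^+$ and $W^*$ in the same way. The Kolmogorov tests compare $W_n^+$ and $W_n^*$ with the upper $\alpha$-points of $W^+$ and $W^*$.

Now let $N_\nu$ be random sample sizes, possibly depending on the observations, with

$$N_\nu/\nu\to\xi\quad\text{in probability},\tag{1.2}$$

where $\xi$ is a positive random variable. Extending the one-dimensional work of Pyke (1968), Sen (1971) proved that $W_{N_\nu}$ converges weakly to $W$ for every fixed $p$. He verified the condition of Anscombe (1952) through the submartingale property of $n^{1/2}W_n^+$. The conclusion holds for every fixed Donsker class; see van der Vaart and Wellner (1996, Section 3.5).

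For non-random sample sizes, Gaussian approximation of suprema allows the dimension to grow; see Chernozhukov, Chetverikov and Kato (2017) and, for sharp rates, Chernozhukov, Chetverikov, Kato and Koike (2026). We ask how far Sen's conclusion for the suprema extends in this direction. The main result is an example. Put $\Lambda(y)=\exp(-e^{-y})$.

**Theorem 1.** *There are copulas $G^{(p)}$ on $E^p$ and constants $a_p$, $b_p=p^{-1+o(1)}$ and $\delta_p=p^{-1+o(1)}$ such that, for every real $y$, as $p\to\infty$,*

$$P\{W^+\le a_p+b_py\}\to\Lambda(y),\tag{1.3}$$

*and, uniformly in $n\ge p^7$ and $n'\ge(1+\delta_p)n$,*

$$E\,\big|P\{W_{n'}^+\le a_p+b_py\mid\mathcal F_n\}-\Lambda(y)\big|\to0.\tag{1.4}$$

**Corollary.** *Let $p=p_\nu\to\infty$ with $p\le\nu^{1/7}$, let $G=G^{(p)}$, and let $w_\alpha$ be the upper $\alpha$-point of $W^*$, for a fixed $0<\alpha<1$.*

*(a) There are stopping times with $\nu\le N_\nu\le(1+p^{-1+o(1)})\nu$ such that $P\{W_{N_\nu}^+>w_\alpha\}\to1$. Thus both tests reject with probability tending to one.*

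*(b) If the samples for all $\nu$ are defined on one probability space, there is a random variable $\xi\in[1,2]$ such that $\limsup_\nu P\{W^+_{[\nu\xi]}>w_\alpha\}=1$.*

So (1.2) is insufficient however slowly $p$ grows. By (b), a general random limit cannot be admitted even if $N_\nu=[\nu\xi]$ exactly. For $\xi=1$, the next theorem shows that the exponent $-1$ in (a), and in $b_p$, is best possible.

**Theorem 2.** *Let $1\le p=p_\nu\le\nu^{1/10}$, and let the copula depend arbitrarily on $\nu$. If*

$$p\log(2p)\,(N_\nu/\nu-1)\to0\quad\text{in probability},\tag{1.5}$$

*then $\sup_x|P\{W^+_{N_\nu}\le x\}-P\{W^+\le x\}|\to0$. Also, $\sup_xP\{|W^+-x|\le\varepsilon_\nu\}\to0$ whenever $p\log(2p)\,\varepsilon_\nu\to0$. Both statements hold for the two-sided suprema as well.*

We do not determine the factor $p^{o(1)}$ between the two theorems, and the exponents $1/7$ and $1/10$ have not been optimized.

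Theorem 1 is an instance of superconcentration, in the sense of Chatterjee (2014), and of noise sensitivity, in the sense of Benjamini, Kalai and Schramm (1999). General limits on the concentration of Gaussian suprema are given by Nazarov (2003), Ding, Eldan and Zhai (2015) and Giessing (2023). The familiar extremal example is a maximum of independent variables. With $p$ variables, it has fluctuations of order $(\log p)^{-1/2}$ and tolerates relative changes $o(1/\log p)$ in the sample size. Theorem 1 needs the behaviour of $\exp(p^{1-o(1)})$ independent variables from only $p$ coordinates, although every intersection of orthants also competes for the supremum. We know of no earlier example of a Kolmogorov supremum whose fluctuations are polynomially small in $p$.

The example is built in section 2 and Theorem 1 is proved in section 3. The copulas are multivariate versions of the shuffles of Mikusiński, Sherwood and Taylor (1992). Their suprema obey a recursion of sums and maxima, reminiscent of the hierarchical polymers of Derrida and Griffiths (1989), which we analyse by the classical Gumbel maximum identity [see Yellott (1977)]. Theorem 2, proved in section 4, combines Nazarov's surface area argument with Sen's device of holding a maximizing point fixed while the sample grows.

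## 2. Some preliminary results

The idea of the construction is as follows. Suppose that each term of a sum of $m$ independent terms may be chosen from $m/2$ independent versions, and that each vector of choices earns a suitable bonus. The best total then fluctuates little more than a single term, but it responds to new noise almost $m$ times faster. We iterate this operation $k$ times. To keep the dimension near $m^k$, the versions of a term must share their coordinates. A variant of the Hadamard code makes it unprofitable for an orthant to contain several versions at once.

Through Lemma 2.6, $k$ is a large integer, limits are taken as $k\to\infty$ uniformly in the level $h\le k$, and $C$ denotes absolute constants. Let $m$ be the power of 2 with $\sqrt k/2<m\le\sqrt k$, and put

$$q=\frac m2,\quad K=2^k,\quad\lambda=(\log m)^2,\quad\kappa=\sqrt{2/\pi},\quad\theta_h=\lambda^h\sqrt{mK},\quad\mu_h=\kappa m^{h+1}K.\tag{2.1}$$

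Note that $k$ and $q^m$ are both $K^{o(1)}$.

Let $\mathbb F$ be the field with $m$ elements, $\mathrm{Tr}$ its trace to $\{0,1\}$, $\omega$ a generator of its multiplicative group, and $H$ an additive subgroup of size $q$. Define

$$e_u(x)=(\mathrm{Tr}(ux),\mathrm{Tr}(\omega ux))\in\{0,1\}^2,\qquad u\in H,\ x\in\mathbb F.$$

For $U\subset H$, let $S(U)$ be the set of $x$ at which all the $e_u$, $u\in U$, agree.

**Lemma 2.1.** *If $|U|\ge2$, then $|U|\,|S(U)|\le m/2$.*

**Proof.** Let $D$ be the additive group generated by the differences of elements of $U$. Then $|U|\le|D|$ and $\{0\}\ne D\ne\mathbb F$, so $\omega D\ne D$. The set $S(U)$ is the annihilator of $D+\omega D$ under the trace form. Its size is therefore $m/|D+\omega D|\le m/(2|D|)$. Q.E.D.

We now define certain intervals, called *blocks*; finite sets of points are ignored throughout. A *run* is an interval divided into $K$ equal *cells*. A block of level 0 consists of $m$ adjacent runs $R_x$, $x\in\mathbb F$, with cells of unit length. A block of level $h\ge1$ consists of the following, laid side by side:

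- $mq$ blocks $B_{xu}$ of level $h-1$, for $x\in\mathbb F$ and $u\in H$;
- $q^m$ runs $R_c$, for $c=(c_x)\in H^{\mathbb F}$, whose lengths are given by

$$\kappa\sqrt{K|R_c|}=\theta_h(k^2+\gamma_c).\tag{2.2}$$

Every such run in every block has its own parameter $\gamma_c$. The collection $\gamma$ of all parameters is *admissible* if each lies in $[-k^2/2,k^2/2]$, and we assume this through Lemma 2.3. Then $|R_c|\le4k^4\theta_h^2/K=4k^4m\lambda^{2h}$. Summing over levels shows that a block $B$ of level $h$ satisfies

$$(mq)^hmK\le|B|\le2(mq)^hmK.\tag{2.3}$$

Each block also has a set of *coordinates*. A coordinate $j$ has a *colour* $\mathrm{col}(j)\in\mathbb F$ and an ordered *list* of distinct cells. This structure is the same for all blocks of a given level. At level 0 the coordinates are the pairs $(x,i)$, $i\le K$; the colour is $x$, and the list is the $i$th cell of $R_x$. At level $h\ge1$ there are two kinds of coordinates, and each list has two phases.

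(i) There is a coordinate $(x,j,a)$ of colour $x$ for every $x\in\mathbb F$, every coordinate $j$ of level $h-1$, and every $a\in\{0,1\}^2$. Its first phase lists, from right to left, all cells of those $B_{xu}$ for which $e_u(\mathrm{col}(j))\ne a$. Its second phase consists of the list of $j$ in each remaining $B_{xu}$, one $u$ after another.

(ii) There is a coordinate $(c,i)$ of colour 0 for every $c\in H^{\mathbb F}$ and $i\le K$. Its first phase lists, from right to left, all cells of the $B_{xu}$ with $u\ne c_x$ and of the $R_{c'}$ with $c'\ne c$. Its second phase is the $i$th cell of $R_c$.

A coordinate *erases* the cells of its list in order, each cell continuously from right to left, and it may stop anywhere. A *residue* of $B$ is what remains of an initial subinterval of $B$ after each coordinate has erased some part of its list, possibly none. The residue is *proper* if the initial subinterval is all of $B$. It is an *$S$-residue* if only coordinates with colours in $S$ are used. Every residue meets each cell in an initial subinterval.

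Fix a block $I=[0,\ell]$ of level $k$. At each level the numbers of coordinates and of cells are multiplied by $4m$ and $mq$ respectively, and then increased by $q^mK$. Hence $I$ has $p(k)$ coordinates and $\mathcal N$ cells, where

$$p(k)=m^{k+o(k)},\qquad\mathcal N=m^{2k+o(k)}.\tag{2.4}$$

Let $z$ be a continuous function on $I$. For a finite disjoint union $A$ of intervals, let $z(A)$ be the sum of the increments of $z$ over them. For an interval $J$, let $Q(J)\ge0$ be the maximum of $z(A)$ over the initial subintervals $A$ of $J$. For a run or a block of level 0, let $M$ be the sum of $Q$ over its cells. For higher blocks, put

$$M(B)=\max_c\Big[\sum_xM(B_{xc_x})+M(R_c)\Big].\tag{2.5}$$

Call $z$ *regular* if, for every block or run $J$ and every run $R$,

$$Q(J)\le k|J|^{1/2},\qquad0.99\le\frac{M(R)}{\kappa\sqrt{K|R|}}\le1.01.\tag{2.6}$$

**Lemma 2.2.** *If $z$ is regular, the maximum of $z(A)$ over the residues $A$ of a block $B$ equals $M(B)$, and it is attained by a proper residue.*

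**Proof.** Attainment is clear at level 0. At a higher level, take a maximizing $c$ in (2.5). Stop each coordinate $(c,i)$ at the best point of the $i$th cell of $R_c$. This leaves only the blocks $B_{xc_x}$ and a part of $R_c$ of value $M(R_c)$. The coordinate $(x,j,e_{c_x}(\mathrm{col}(j)))$ acts on $B_{xc_x}$ exactly as $j$ does, and otherwise erases only cells that are already gone. Attainment follows by induction.

For the upper bound, put $\eta=K^{-1/3}$. By (2.1)–(2.3) and (2.6), in a block $B$ of level $h$,

$$Q(B)\le\eta\mu_h,\qquad M(R_c)\le2k^2\theta_h\le\eta\mu_h,\tag{2.7}$$

$$\sum_cQ(R_c)\le2q^mk^3\theta_hK^{-1/2}\le0.49k^2\theta_h\le\min_cM(R_c).\tag{2.8}$$

Since $\mu_h=m\mu_{h-1}$ and $k\eta\to0$, it follows from (2.5) that

$$0.99\mu_h\le M(B)\le1.02\mu_h.\tag{2.9}$$

We prove by induction on $h$ that $z(A)\le M(B)$ for every residue, and that

$$z(A)\le\Big(1.02\,\frac{|S|}m+\frac{0.1}q\Big)\mu_h\quad\text{for every $S$-residue.}\tag{2.10}$$

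At level 0 the first claim is clear. The second holds because $R_x$ contributes at most $1.01\mu_0/m$ if $x\in S$, and at most $Q(R_x)\le\eta\mu_0/m$ otherwise.

Let $h\ge1$. Each $A\cap B_{xu}$ is a residue of $B_{xu}$, because a first phase can only shorten $B_{xu}$ to an initial subinterval. Fix $x$, put $v_x=\sum_uz(A\cap B_{xu})$, and let $U$ be the set of $u$ for which $A\cap B_{xu}$ is nonempty. If $U\subset\{u\}$, then $v_x\le M(B_{xu})$ by induction.

Suppose that $|U|\ge2$. If $(x,j,a)$ has reached its second phase, then $e_u(\mathrm{col}(j))=a$ for all $u\in U$, so that $\mathrm{col}(j)\in S(U)$. Thus each $A\cap B_{xu}$, $u\in U$, is an $S(U)$-residue. By (2.10) and Lemma 2.1,

$$v_x\le|U|\Big(1.02\,\frac{|S(U)|}m+\frac{0.1}q\Big)\mu_{h-1}\le0.61\mu_{h-1}.$$

In view of (2.9), we have in all cases

$$v_x\le\max_uM(B_{xu}).\tag{2.11}$$

If some $(c,i)$ has reached its second phase, only $R_c$ and the $B_{xc_x}$ meet $A$, and $z(A)\le M(B)$ follows. Otherwise $A$ meets each $R_c$ in an initial subinterval. By (2.8) these runs then contribute at most $\min_cM(R_c)$, and (2.11) again gives $z(A)\le M(B)$. In both cases the runs $R_c$ contribute at most $\eta\mu_h$.

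Finally, let $A$ be an $S$-residue. For $x\notin S$, each $A\cap B_{xu}$ is an initial subinterval, so $v_x\le q\eta\mu_{h-1}$. For $x\in S$ we have $v_x\le1.02\mu_{h-1}$. Since $(q+1)\eta\le0.1/q$, this proves (2.10). Q.E.D.

Let $Z$ be a standard Brownian motion on $I$, and put $Z^\circ(v)=Z(v)-vZ(\ell)/\ell$.

**Lemma 2.3.** *Uniformly in admissible $\gamma$, the function $Z^\circ$ is regular with probability tending to one, and $M(I;Z^\circ)-M(I;Z)=o_P(\theta_k)$.*

**Proof.** For $z=Z$, the variable $Q(J)/|J|^{1/2}$ is distributed as the modulus of a standard normal variable. Consequently $M(R)$ has mean $\kappa\sqrt{K|R|}$ and is distributed as an $|R|^{1/2}$-Lipschitz function of $K$ independent standard normal variables. Each of the inequalities

$$Q(J)\le\tfrac k2|J|^{1/2},\qquad\big|M(R)-\kappa\sqrt{K|R|}\big|\le\tfrac k2|R|^{1/2},\qquad|Z(\ell)|\le\tfrac k2\ell^{1/2}$$

therefore fails with probability at most $2e^{-k^2/8}$. There are $e^{o(k^2)}$ of them. When they all hold, passing to $Z^\circ$ changes $Q(J)$ by at most $\frac k2|J|^{1/2}$ and $M(R)$ by at most $\frac k2|R|^{1/2}$. This gives (2.6).

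By (2.5) and the bound on $|R_c|$, the quantity $M(I;z)$ is the maximum of $z(A)$ over a fixed family of sets of length at most $2m^{k+1}K$. Hence, by (2.3),

$$|M(I;Z^\circ)-M(I;Z)|\le2m^{k+1}K\,|Z(\ell)|/\ell=O_P(2^{k/2}\sqrt{mK})=o_P(\theta_k).\qquad\text{Q.E.D.}$$

It remains to choose $\gamma$. Rescaling the increments of $Z$ on each cell gives a family $\beta$ of independent standard Brownian motions on $[0,1]$, whose law does not depend on $\gamma$. Let $1+\zeta_c$ be the sum of their maxima over the cells of $R_c$, divided by $\kappa K$. For $z=Z$, (2.2) gives

$$M(R_c)=\theta_h(k^2+\gamma_c+\epsilon_c),\qquad\epsilon_c=(k^2+\hat\gamma_c)\zeta_c,\tag{2.12}$$

where $\hat\gamma_c$ is $\gamma_c$ truncated at $\pm k^2/2$. We use (2.12) and (2.5) to define $M(B)$ as a function of $(\beta,\gamma)$ for all real parameters, admissible or not.

In the next two lemmas, the parameters are taken to be independent with distribution function $\Lambda$, and independent of $\beta$. Disjoint blocks of the same level then give independent, identically distributed variables. For a block of level $h$, put $V_h=(M(B)-d_h)/\theta_h$, where

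$$d_0=\mu_0,\qquad d_h=md_{h-1}+\theta_h\big[k^2+m\log\big(qEe^{V_{h-1}/\lambda}\big)\big].$$

These constants are finite by the induction in Lemma 2.4. For $h\ge1$, let $V_{xu}$ be the copy of $V_{h-1}$ that belongs to $B_{xu}$, and define

$$A_{xu}=\frac{e^{V_{xu}/\lambda}}{Ee^{V_{xu}/\lambda}},\qquad\bar A_x=\frac1q\sum_uA_{xu},\qquad\pi_c=\prod_x\frac{A_{xc_x}}{q\bar A_x},\qquad g=\max_c(\gamma_c+\log\pi_c).$$

The vector $\pi$ is a probability vector independent of the $\gamma_c$ of this block. Thus $g$ has distribution function $\Lambda$.

**Lemma 2.4.** *We have $Ee^{|V_h|/4}\le3$ for $0\le h\le k$. For $1\le h\le k$, $V_h-g\to0$ in probability.*

**Proof.** Gaussian concentration gives $Ee^{|V_0|/4}\le2e^{1/32}<3$. Assume the bound at level $h-1$. By (2.5) and (2.12),

$$|V_h-g-D|\le\epsilon^*,\qquad\text{where }D=\sum_x\log\bar A_x,\quad\epsilon^*=\max_c|\epsilon_c|.\tag{2.13}$$

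The induction hypothesis gives $\|A_{xu}-1\|_4\le C/\lambda$ and $\|A_{xu}^{-1}\|_2\le C$. Using $1/y=1-(y-1)+(y-1)^2/y$, independence and Jensen's inequality, we get

$$E\bar A_x^{-1}\le1+\|\bar A_x-1\|_4^2\,\|\bar A_x^{-1}\|_2\le1+C/(q\lambda^2).$$

Since $m=2q$, it follows that $Ee^{-D}\le1+o(1)$, while $Ee^D=1$. Therefore $E\cosh D\to1$. In particular, $D\to0$ in probability and $Ee^{|D|}\le3$.

Next, $Ee^{s|\zeta_c|}\le2e^{s^2/K}$ by Gaussian concentration, so

$$Ee^{\epsilon^*}\le\big(Ee^{k\epsilon^*}\big)^{1/k}\le\big(2q^me^{3k^6/K}\big)^{1/k}\to1.$$

With (2.13) this proves the second assertion. Also $Ee^{|g|/2}\le\Gamma(1/2)+\Gamma(3/2)<3$. Hölder's inequality with exponents $2,4,4$ now gives $Ee^{|V_h|/4}\le3$. Q.E.D.

Let $\tilde\beta$ be an independent copy of $\beta$, and put $\beta^s=e^{-s}\beta+(1-e^{-2s})^{1/2}\tilde\beta$. Write $V_h^s$ for $V_h$ evaluated at $(\beta^s,\gamma)$, and let $s_h=(3\lambda^3/m)^h$.

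**Lemma 2.5.** *The pair $(V_k,V_k^{s_k})$ converges in law to a pair of independent variables with distribution function $\Lambda$.*

**Proof.** Put $\phi_h(s)=E(V_h-V_h^s)^2$. Expanding in Wiener chaos conditionally on $\gamma$ shows that $\phi_h$ is a nonnegative combination of the functions $1-e^{-js}$, $j\ge1$. So it is concave and vanishes at 0. At level 0,

$$\phi_0(1)\ge2(1-e^{-1})\operatorname{Var}V_0=2(1-e^{-1})(1-2/\pi)>1/3.$$

Suppose that $\phi_{h-1}(s_{h-1})\ge1/3$. We show that $(V_h,V_h^{s_h})$ has the stated limit, uniformly in $h$. The limiting pair has mean square difference $\pi^2/3$. Hence $\phi_h(s_h)\ge1/3$ once $k$ exceeds an absolute constant, and the induction continues.

By concavity, $\phi_{h-1}(s_h)\ge\lambda^3/m$. Let primes denote evaluation at $\beta^{s_h}$. Fix $x$ and two distinct elements $u,v$ of $H$, and put

$$\psi_u=\log(A_{xu}/\bar A_x),\qquad\Delta_u=V_{xu}-V_{xu}'.$$

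By independence over $x$ and exchangeability over $H$,

$$E\sum_c\sqrt{\pi_c\pi_c'}=\rho^m,\qquad\text{where }\rho=1-\tfrac12E\big(e^{\psi_u/2}-e^{\psi_u'/2}\big)^2.\tag{2.14}$$

Let $\mathcal E$ be the event that all $2q$ variables $V_{x\cdot}$ and $V'_{x\cdot}$ have modulus at most $\lambda$. By Lemma 2.4, $P(\mathcal E^c)\le6qe^{-\lambda/4}\le m^{-4}$. On $\mathcal E$, both $\psi_u$ and $\psi_u'$ are at least $-2$. Moreover,

$$(\psi_u-\psi_u')-(\psi_v-\psi_v')=(\Delta_u-\Delta_v)/\lambda,$$

and $\Delta_u,\Delta_v$ are independent and centered, with bounded fourth moments. Therefore

$$1-\rho\ge\frac{E[(\psi_u-\psi_u')^2;\mathcal E]}{8e^2}\ge\frac{E[(\Delta_u-\Delta_v)^2;\mathcal E]}{32e^2\lambda^2}\ge\frac{2\lambda^3/m-Cm^{-2}}{32e^2\lambda^2}\ge\frac\lambda{Cm}.$$

By (2.14), $E\sum_c\min(\pi_c,\pi_c')\le e^{-\lambda/C}\to0$. Now

$$P\{g\le y,\ g'\le y'\mid\pi,\pi'\}=\exp\Big\{-e^{-y}-e^{-y'}+\sum_c\min(\pi_ce^{-y},\pi_c'e^{-y'})\Big\}.$$

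So $g$ and $g'$ are asymptotically independent, and Lemma 2.4 completes the step. Q.E.D.

Let $T_sf(\beta)=E[f(\beta^s)\mid\beta]$ be the Ornstein–Uhlenbeck semigroup. For fixed $\gamma$, let $\chi_y(\beta)$ be the indicator of $\{V_k\le y\}$.

**Lemma 2.6.** *There are non-random admissible $\gamma=\gamma^{(k)}$ such that, for every $y$,*

$$\sup_{s\ge s_k/2}\|T_s\chi_y-\Lambda(y)\|_2\to0.\tag{2.15}$$

**Proof.** Put $r(y,\gamma)=\|T_{s_k/2}\chi_y-\Lambda(y)\|_2^2$. Since the semigroup is self-adjoint,

$$r(y,\gamma)=E\big[(\chi_y(\beta)-\Lambda(y))(\chi_y(\beta^{s_k})-\Lambda(y))\mid\gamma\big].$$

By Lemma 2.5 and bounded convergence, $E\int r(y,\gamma)\,d\Lambda(y)\to0$. The random $\gamma$ is inadmissible with probability at most $2\mathcal Ne^{-k^2/2}\to0$. We may therefore fix admissible $\gamma^{(k)}$ for which the integral tends to zero.

Given $y$ and $\varepsilon>0$, there are then points $y_1\in(y-\varepsilon,y)$ and $y_2\in(y,y+\varepsilon)$, depending on $k$, at which $r\to0$. Since $\chi_{y_1}\le\chi_y\le\chi_{y_2}$ and $\Lambda$ is continuous, $r(y,\gamma^{(k)})\to0$. Larger values of $s$ follow because $T_s$ is a contraction. Q.E.D.

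The last lemma concerns an arbitrary copula. Put $\sigma^2(t)=G(t)(1-G(t))$ and, for $r>0$,

$$x_\pm(t)=x\pm(r\sigma(t)+r^2x).$$

For a finite set $\mathcal T\subset E^p$, let $\Psi_\pm=P\{W(t)\le x_\pm(t)\text{ for all }t\in\mathcal T\}$.

**Lemma 2.7.** *Fix $x_0>0$. If $r^2p\log(2p)\to0$, then $\Psi_+-\Psi_-\to0$, uniformly in $G$, $\mathcal T$ and $x\ge x_0$. The same holds with $|W|$ in place of $W$.*

**Proof.** We first recall an argument of Nazarov (2003). If $Z_j$ are finitely many jointly normal standard variables, $R\ge0$ and all $y_j\le R$, then

$$P\{Z_j\le y_j\ \forall j\}-P\{Z_j\le y_j-\varepsilon\ \forall j\}\le\varepsilon(R+1).\tag{2.16}$$

Indeed, the left side is the integral over $0<u<\varepsilon$ of the Gaussian surface area of the polyhedron with thresholds $y_j-u$. The outward normal half-cylinders over its facets are disjoint. For a facet at signed distance $y\le R$ from the origin, the ratio of its surface measure to the measure of its half-cylinder is the normal hazard rate at $y$. This is at most $R+1$, and (2.16) follows.

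Put $L=p\log(2p)$ and $R=(\sqrt L/r)^{1/2}$, so that $rR\to0$ and $R^2/L\to\infty$. Since $E(W(s)-W(t))^2\le\sum_j|s_j-t_j|$, the covering number of $E^p$ at radius $\varepsilon$ in the metric of $W$ is at most $(1+p/\varepsilon^2)^p$. Dudley's entropy bound gives

$$E\sup_{\sigma(t)\le x/R}|W(t)|\le\frac{Cx}R\big[p\log(2+pR/x_0)\big]^{1/2}=o(x).$$

These points have $x_-(t)\ge x/2$, so deleting them changes $\Psi_\pm$ by $o(1)$. At the other points, $x/\sigma(t)\le R$, and $x_\pm(t)/\sigma(t)$ lies within $r+r^2R\le2r$ of $x/\sigma(t)$. By (2.16),

$$\Psi_+-\Psi_-\le4r(R+2r+1)+o(1)\to0.$$

For $|W|$, include the variables $-W(t)$. Q.E.D.

## 3. The proof of Theorem 1

For large $p$, take the largest $k$ with $p(k)\le p$. Since $\log p(k)\sim\frac12k\log k$, we have $p=m^{k+o(k)}$. Use the block $I$ with the parameters of Lemma 2.6, and add $p-p(k)$ coordinates with empty lists.

Extend each list by appending all its missing cells from right to left. For $v\in I$, let $f_j(v)$ be the fraction of $I$ that coordinate $j$ erases after $v$ under its extended list. If $X$ is uniform on $I$, then each $f_j(X)$ is uniform on $[0,1]$. Let $G^{(p)}$ be the distribution function of $(f_1(X),\dots,f_p(X))$.

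Consider the sets

$$A_t=\{v\in I:f_j(v)\le t_j\text{ for all }j\},\qquad t\in E^p.$$

Erasing part of an appended list amounts to intersecting with an initial subinterval of $I$. Hence every $A_t$ is a residue, and every proper residue is an $A_t$. We may take $W(t)=\ell^{-1/2}Z^\circ(A_t)$. Put

$$a_p=\ell^{-1/2}d_k,\qquad b_p=\ell^{-1/2}\theta_k,\qquad\delta_p=2s_k.\tag{3.1}$$

By (2.1) and (2.3), both $b_p$ and $\delta_p$ are $m^{-k+o(k)}=p^{-1+o(1)}$. Lemmas 2.2 and 2.3 give

$$(W^+-a_p)/b_p=V_k+o_P(1).\tag{3.2}$$

Taking expectations in (2.15) gives $P\{V_k\le y\}\to\Lambda(y)$, and (1.3) follows.

For (1.4), let $\alpha_n$ be the one-dimensional empirical process of the underlying uniform observations $X_1,\dots,X_n$, so that $W_n(t)=\alpha_n(A_t)$. By Komlós, Major and Tusnády (1975, Theorem 3), $\alpha_n$ can be coupled with a Brownian bridge with uniform error $O_P(n^{-1/2}\log(2n))$. Apply this independently to the first $n$ observations and to the next $n'-n$. Write the two bridges as $\ell^{-1/2}Z^\circ$ and $\ell^{-1/2}\tilde Z^\circ$, adjoining independent normal endpoints to obtain $Z$ and $\tilde Z$.

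Define $s$ by $e^{-2s}=n/n'$, and put $Z^s=e^{-s}Z+(1-e^{-2s})^{1/2}\tilde Z$. Since $n'/n\ge1+2s_k$, we have $s\ge s_k/2$. The two couplings give

$$\sup\big|\alpha_{n'}-\ell^{-1/2}(Z^s)^\circ\big|=O_P\big((n')^{-1/2}\log n'\big).$$

Each $A_t$ is a union of at most $\mathcal N=p^{2+o(1)}$ intervals. For $n'\ge p^7$, the resulting error in $W_{n'}^+$ is thus $O_P(p^{-3/2+o(1)})=o_P(b_p)$. Applying (3.2) to $Z^s$, we obtain

$$(W_{n'}^+-a_p)/b_p=V_k^s+o_P(1),\tag{3.3}$$

uniformly in the stated range. As $\Lambda$ is continuous, the indicator of $\{W_{n'}^+\le a_p+b_py\}$ differs from $\chi_y(\beta^s)$ by $o(1)$ in mean. Given $X_1,\dots,X_n$ and $Z$, the expectation of $\chi_y(\beta^s)$ is $T_s\chi_y(\beta)$. So (2.15), followed by conditioning on $\mathcal F_n$, proves (1.4). Q.E.D.

**Proof of the Corollary.** Choose $y$ with $2(1-\Lambda(y))<\alpha$. By (1.3) and the symmetry of $W$, we have $w_\alpha\le a_p+b_py$ for large $p$. For any integer $n_0\ge\nu$, put $n_{i+1}=\lceil(1+\delta_p)n_i\rceil$. Successive conditioning in (1.4) gives, for each fixed $r$,

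$$P\Big\{\max_{1\le i\le r}W^+_{n_i}\le a_p+b_py\Big\}\to\Lambda(y)^r.\tag{3.4}$$

The probability in (3.4) therefore tends to zero for $r=[\log p]$. For this $r$,

$$n_r/n_0\le(1+\delta_p+1/\nu)^r=1+p^{-1+o(1)}.$$

For (a), take $n_0=\nu$ and stop at the first $n_i$, $i\le r$, with $W^+_{n_i}>w_\alpha$, or at $n_r$ if there is none.

For (b), call the interval $[n/\nu,(n+\frac12)/\nu]$ *good for $\nu$* if $W_n^+>w_\alpha$ in dimension $p_\nu$. By the above, any fixed nondegenerate subinterval of $[1,2]$ contains a good interval with probability tending to one. Start with $J_0=[1,2]$, and suppose that the random interval $J_{i-1}$ has finitely many possible values. Choose $\nu_i>\nu_{i-1}$ so that, with probability at least $1-1/i$, each of these values contains an interval good for $\nu_i$. Let $J_i$ be the leftmost such interval in $J_{i-1}$, or $J_{i-1}$ itself if there is none.

Let $\xi$ be the limit of the left endpoints of the $J_i$. It lies in every $J_i$, so $P\{W^+_{[\nu_i\xi]}>w_\alpha\}\ge1-1/i$. Q.E.D.

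## 4. The proof of Theorem 2

We treat $W^+$; for $W^*$, include the negative of each variable throughout. Since $W(t_1,1,\dots,1)$ is a Brownian bridge, $P\{W^+\le x_0\}\le2x_0^2$. By monotonicity, it suffices to prove both assertions uniformly in $x\ge x_0$, for each fixed $x_0>0$.

Choose $\delta=\delta_\nu\ge\max(\nu^{-1/5},\varepsilon_\nu)$ and $r=r_\nu$ such that

$$P\{|N_\nu-\nu|>\delta\nu\}\to0,\qquad\delta/r^2\to0,\qquad r^2p\log(2p)\to0.\tag{4.1}$$

Put $n_-=\lceil(1-\delta)\nu\rceil$, $n_+=\lfloor(1+\delta)\nu\rfloor$ and $\mathcal T=\{0,1/\nu,\dots,1\}^p$. Monotonicity of $G_n$ gives, for $n\le n_+$,

$$0\le W_n^+-\max_{\mathcal T}W_n\le p\sqrt n/\nu=o(\delta).\tag{4.2}$$

The entropy bound used in Lemma 2.7 gives $E(W^+-\max_{\mathcal T}W)\le Cp(\nu^{-1}\log\nu)^{1/2}=o(\delta)$. Consequently,

$$\Psi_--o(1)\le P\{W^+<x-\delta\}\le P\{W^+\le x+\delta\}\le\Psi_+.\tag{4.3}$$

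With Lemma 2.7, this proves the second assertion of the theorem.

We next show that, for $n=n_-$ and $n=n_+$,

$$P\{W_n(t)\le x_\pm(t)\text{ for all }t\in\mathcal T\}=\Psi_\pm+o(1).\tag{4.4}$$

Put $B=p\log\nu$, so that $\log|\mathcal T|=O(B)$. Eventually all the thresholds exceed $x_0/2$. If $\sigma(t)<1/B$, Bernstein's inequality and the normal tail bound show that $W_n(t)$ and $W(t)$ each exceed $x_0/2$ with probability at most $\exp\{-c\min(B^2,\sqrt\nu)\}$, where $c=c(x_0)>0$. All such points may therefore be deleted at a cost of $o(1)$.

For the remaining points we use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). For $n$ independent centered $d$-vectors with unit coordinate variances and coordinates bounded by $B$, it bounds the error of the normal approximation to their normalized sum, uniformly over rectangles, by $C[B^2\log^7(dn)/n]^{1/6}$. After division of each coordinate by $\sigma(t)$, this bound is $O([(p\log\nu)^9/\nu]^{1/6})=o(1)$. This proves (4.4).

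Now let $\tau\in[n_-,n_+]$ be a stopping time, and let $t^0\in\mathcal T$ be $\mathcal F_\tau$-measurable. As in the proof of Sen's Lemma 2.1, the later increments of $\sqrt n\,W_n(t^0)$ are conditionally independent and centered, with variance $\sigma^2(t^0)$. By Kolmogorov's inequality, outside an event of probability at most $3\delta/r^2=o(1)$,

$$\max_{\tau\le n\le n_+}\big|\sqrt n\,W_n(t^0)-\sqrt\tau\,W_\tau(t^0)\big|\le r\sigma(t^0)\sqrt{n_-}.\tag{4.5}$$

First let $\tau$ be the first $n\ge n_-$ with $W_n^+>x$, truncated at $n_+$, and let $t^0$ maximize $W_\tau$ on $\mathcal T$. If $W_\tau^+>x$, then (4.2) and (4.5) give

$$W_{n_+}(t^0)>(1-\delta)x\sqrt{n_-/n_+}-r\sigma(t^0)\ge x_-(t^0).$$

Hence, by (4.4),

$$P\Big\{\max_{n_-\le n\le n_+}W_n^+\le x\Big\}\ge\Psi_--o(1).\tag{4.6}$$

Next take $\tau=n_-$, and let $t^0$ maximize $W_{n_-}(t)-x_+(t)$ on $\mathcal T$. If this maximum is positive, (4.5) gives

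$$\sqrt n\,W_n(t^0)>(1+r^2)x\sqrt{n_-}\ge x\sqrt n\qquad\text{for all }n_-\le n\le n_+.$$

Hence, again by (4.4),

$$P\Big\{\min_{n_-\le n\le n_+}W_n^+\le x\Big\}\le\Psi_++o(1).\tag{4.7}$$

By (4.1), (4.6) and (4.7), $P\{W^+_{N_\nu}\le x\}$ lies between $\Psi_--o(1)$ and $\Psi_++o(1)$. By (4.3), so does $P\{W^+\le x\}$. Lemma 2.7 completes the proof. Q.E.D.

## REFERENCES

[1] ANSCOMBE, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Phil. Soc.* 48, 600–607.

[2] BENJAMINI, I., KALAI, G., AND SCHRAMM, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 5–43.

[3] CHATTERJEE, S. (2014). *Superconcentration and Related Topics.* Springer, Cham.

[4] CHERNOZHUKOV, V., CHETVERIKOV, D., AND KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

[5] CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K., AND KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

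[6] DERRIDA, B., AND GRIFFITHS, R. B. (1989). Directed polymers on disordered hierarchical lattices. *Europhys. Lett.* 8, 111–116.

[7] DING, J., ELDAN, R., AND ZHAI, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43, 3468–3493.

[8] GIESSING, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

[9] KOMLÓS, J., MAJOR, P., AND TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeit. Wahrsch. Verw. Geb.* 32, 111–131.

[10] MIKUSIŃSKI, P., SHERWOOD, H., AND TAYLOR, M. D. (1992). Shuffles of Min. *Stochastica* 13, 61–74.

[11] NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

[12] PYKE, R. (1968). The weak convergence of the empirical process with random sample size. *Proc. Cambridge Phil. Soc.* 64, 155–160.

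[13] SEN, P. K. (1971). On weak convergence of empirical processes for random number of independent stochastic vectors. Report ARL 71-0321, Aerospace Research Laboratories.

[14] VAN DER VAART, A. W., AND WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[15] YELLOTT, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15, 109–144.
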